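# Designing Switches and Decoupled Loads for Lossy Linear Circuits within a Constant Factor in Decibels

Claude

*Autonomous unpublished manuscript*

**Abstract—** Many problems in antennas, circuits and optics ask for the terminations of $n$ ports of a passive network that maximize the power carried from one source to one receiver at a given frequency. This paper studies how well such problems can be solved in polynomial time. The scattering matrix of the controlled ports is assumed to have norm at most a fixed $\rho<1$, and the mutual coupling is otherwise arbitrary. It is shown that a sequence of semidefinite programs yields a setting of ideal switches whose insertion loss, in decibels, is at most $C(\rho)(1+\ell)$. Here $\ell$ is a convex lower bound on the loss of all decoupled passive loads, and $C(\rho)$ does not depend on $n$. For continuously tunable loads, the approximation ratio is $1+O(1/\log(1/\rho))$, up to an additive term depending only on $\rho$. This order is proved optimal over passive, possibly non-reciprocal, networks unless P = NP.

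## I. INTRODUCTION

A standard way to control a wave is to terminate some ports of a fixed structure with adjustable loads. This idea underlies reactively steered arrays [1], direct antenna modulation [2] and reconfigurable surfaces. Since the wave is scattered repeatedly among the loads, the received signal is a rational function of high degree in the design variables.

Lavaei, Babakhani, Hajimiri and Doyle [3], [4] identified a basic trade-off in this setting. Meeting given specifications with switches is NP-complete. The design becomes convex if the ports may be interconnected by an arbitrary passive network, but such a network is costly to build. For switches and decoupled loads, those works use a rank-minimization heuristic, which [3] reports to fail often in the case of switches. This leaves open whether the inexpensive circuits can be designed efficiently with a guarantee.

Later exact methods require additional hardware, such as interconnected loads [5] or a decoupling network [6]. For the original circuit there are iterative methods, e.g. [7], and convex bounds. The recent paper [8] bounds the gain of two-state loads by a semidefinite relaxation, and attains at least 64% of the bound in its examples. Similar relaxations are widely used in photonics [9], [10]. The work [11] points out that no general guarantee is available for their gaps. Indeed, these relaxations are closely related to the scaling bound for the structured singular value [12], whose gap is unbounded [13].

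This paper gives a guarantee that is independent of the number of ports. Let the scattering matrix of the controlled ports have norm at most $\rho<1$, and set $q=1/\log(1/\rho)$. Let $\ell_{\rm sdp}$ be the semidefinite lower bound on the insertion loss between one source and one receiver at one frequency. It is shown that decoupled lossless loads with loss at most

$$\ell_{\rm sdp}+C\,(q\,\ell_{\rm sdp}+q+1)$$

can be found in polynomial time, where $C$ is an absolute constant. Ideal switches achieve the same bound with $C$ replaced by $C(1+q)\log(2+q)$. Conversely, when non-reciprocal networks are allowed, achieving the bound with a sufficiently small $C$ is NP-hard for every fixed rational $\rho$. No guarantee independent of $n$ appears to have been known for general mutual coupling.

The proof borrows several tools. A single scattering event is rounded by Grothendieck's inequality, applied to a lattice norm as in Krivine [14] and made algorithmic by Alon and Naor [15]. The use of diagonal weights to control propagation goes back to [12] and [16]. The expansion in a sparse random set of scatterers follows the idea of Foldy [17]. The new ingredient is a way to round infinitely many scattering events that all share the same loads. A dual solution selects a group of ports that can be fixed first, and the waves that return to this group are shown to be harmless.

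Section II formulates the problem. Section III presents the algorithms and the hardness results, and Section IV gives an example with a large relaxation gap.

## II. MOTIVATION AND PROBLEM FORMULATION

The objective studied here is received power maximization, the first of the three antenna goals in [3]. Consider a linear network with a matched source of unit amplitude, a matched receiver and $n$ controlled ports. Let $y_i$ be the wave incident on load $i$, and let $x_i=z_iy_i$ be the reflected wave. The load is passive if $|z_i|\le1$ and lossless if $|z_i|=1$. An ideal switch has $z_i=\pm1$. The received wave $t$ satisfies

$$\begin{bmatrix}t\\ y\end{bmatrix}=\Sigma\begin{bmatrix}1\\ x\end{bmatrix},\qquad \Sigma=\begin{bmatrix}d&b^T\\ a&S\end{bmatrix}.\tag{1}$$

Hence, with $Z=\operatorname{diag}(z)$,

$$t(z)=d+b^TZ(I-SZ)^{-1}a.\tag{2}$$

Throughout the paper, $\|\cdot\|$ is the Euclidean or operator norm, and it is assumed that

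$$\|\Sigma\|\le1,\qquad \|S\|\le\rho,\qquad 0<\rho<1.\tag{3}$$

The first condition is passivity. The second says that a fixed fraction of the power leaving the loads is radiated or absorbed before it returns. Reciprocity is not required. The number

$$q:=1/\log(1/\rho)$$

measures how many round trips a wave can survive. The *insertion loss* is $\ell(z):=\log(1/|t(z)|)$, which is proportional to the loss in decibels.

*Remark 1:* The model of [3] with one output port and a strictly passive admittance matrix is covered after a normalization. The admittance seen at the controlled ports has a positive definite real part, so $\|S\|<1$, and the output voltage has the form (2). Replacing $(d,a,b)$ by $(\epsilon^2d,\epsilon a,\epsilon b)$ multiplies $t$ by $\epsilon^2$, and gives $\|\Sigma\|\le1$ for small $\epsilon$.

A convex relaxation is obtained by letting the waves take values in the complex Hilbert space $\mathcal H=\ell^2$. Call $X=(X_i)\in\mathcal H^n$ a *signal*. Write $|X|$ for the vector $(\|X_i\|)_i$ and $\|X\|$ for the norm of that vector. Scalar matrices act on signals in the usual way, and inequalities between vectors are entrywise. Define

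$$V:=\max\big\{\|du+b^TX\|:\ u\in\mathcal H,\ \|u\|=1,\ |X|\le|au+SX|\big\}\tag{4}$$

and $\ell_{\rm sdp}:=\log(1/V)$. After squaring, (4) is a semidefinite program in the Gram matrix of $u,X_1,\dots,X_n$. Equivalently, $V$ is the largest value of $\|t(Z)\|$ when the scalars $z_i$ in (2) are replaced by contractions $Z_i$ on $\mathcal H$. Therefore

$$0\le\ell_{\rm sdp}\le\ell(z)$$

for all passive loads. If $V=0$, every design is optimal, so assume that $V>0$. All input data have rational real and imaginary parts.

## III. MAIN RESULTS

### A. Switching circuit optimization

Practical switches need not be ideal, so two arbitrary states are allowed at each port.

*Problem 1:* Given $\alpha_i,\beta_i$ in the closed unit disc with $|\beta_i-\alpha_i|\ge\sigma>0$, minimize $\ell(z)$ over the settings $z\in\prod_i\{\alpha_i,\beta_i\}$.

Introduce the notations

$$y(z)=(I-SZ)^{-1}a,\qquad G(z)=(I-SZ)^{-1}S,\qquad w(z)^T=b^T(I+ZG(z)).$$

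Let $g>0$ be a known bound on $\|G(z)\|$ over all settings, and put $h=1+2g$. Then $\|y(z)\|\le h$ and $\|w(z)\|\le h$.

The algorithm fixes the ports in groups. A *state* $(z,U)$ consists of a setting $z$ and a set $U$ of free ports, on which $z_i=\alpha_i$. In a given state, $y,w,G$ denote the restrictions of $y(z),w(z),G(z)$ to $U$. For a vector $v$, the vector $v_T$ agrees with $v$ on $T$ and is zero elsewhere.

Suppose that the ports in $F\subseteq U$ are flipped to $\beta_i$. Denote the new setting by $\hat z$, and the new quantities restricted to $U$ by $\hat y,\hat w,\hat G$. Put

$$\delta_i=\beta_i-\alpha_i,\quad \Delta=\operatorname{diag}(\delta_i1_F(i)),\quad R=\Delta\hat G,\quad x(F)=\Delta\hat y.$$

The resolvent identity gives

$$\begin{aligned}\hat y&=y+Gx(F),& t(\hat z)&=t(z)+w^Tx(F),\\ \hat G&=G(I+R),& \hat w^T&=w^T(I+R),\\ I+R&=(I-\Delta G)^{-1},& x(F)&=(I+R)\Delta y.\end{aligned}\tag{5}$$

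In particular, $\|R\|\le2g$, $\|I+R\|\le h$ and $\|x(F)\|\le2h\|y\|$.

The following result of [15] will be used. For a real matrix $M$, a deterministic polynomial-time algorithm finds signs $s_i$ for which $\sum_l|\sum_iM_{li}s_i|$ is at least a positive absolute constant times

$$\operatorname{val}(M):=\sup_{\|u_i\|\le1}\ \sum_l\Big\|\sum_iM_{li}u_i\Big\|.$$

For a complex $M$, apply this to its real and imaginary parts and keep the best of the four sign classes. This produces a set $A$ of columns with

$$\sum_l\Big|\sum_{i\in A}M_{li}\Big|\ge\gamma\operatorname{val}(M),\tag{6}$$

where $\gamma\in(0,1]$ is an absolute constant. Define $p$ as the largest power of $1/2$ satisfying the first relation below, and $r$ by the second:

$$\sqrt p\le\frac{\gamma\sigma}{1024h^4},\qquad r=\frac{\gamma\sigma p}{1600h^4}.\tag{7}$$

Note that $rg\le1/16$ and $2rh^2\le1$.

The value of a state is measured by a second relaxation, in which the free loads are weak but may change after each round trip. A *schedule* is a sequence $\Theta_0,\Theta_1,\dots$ of block diagonal operators on $\mathcal H^U$, each of norm at most $r$. It sends a signal $Y$ to the waves

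$$X_0=\Theta_0Y,\qquad X_{k+1}=\Theta_{k+1}GX_k,$$

and its *output* is $\mathcal O(Y)=(w^TX_k)_{k\ge0}\in\ell^2(\mathcal H)$. For $v\in\mathbf C^U$, define

$$N(v):=\sup\{\|\mathcal O(Y)\|:\ |Y|\le|v|,\ \text{all schedules}\}.\tag{8}$$

*Lemma 1:* The following statements hold.

i) $N$ is a seminorm that is monotone in $|v|$, and $N(v)\le2rh\|v\|$.

ii) For every signal $X$, both $\|w^TX\|$ and $N(|GX|)$ are at most $N(|X|)/r$.

iii) $N(v)$ and a nearly optimal schedule can be computed by semidefinite programming. If $N(y)>0$, the dual program gives a diagonal matrix $\Omega=\operatorname{diag}(\omega_i)\succeq0$ such that $\|\Omega y\|\le2N(y)$ and $N(v)\le\|\Omega v\|$ for all $v$.

*Proof:* See the appendix. ∎

The next two lemmas concern a set $T\subseteq U$ and a number $\tau$ such that

$$N(v)\le\tau\|v\|\quad\text{for all $v$ supported on }T.\tag{9}$$

The first one bounds the damage caused by fixing the ports in $T$.

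*Lemma 2:* Assume (9), flip a set $F\subseteq T$, and put $U'=U\setminus T$. Let $N'$ be the seminorm of the state $(\hat z,U')$. Every $v$ supported on $U'$ satisfies

$$N'(v)\ge N(v)-\tau\,(4\|R\|+2rg)\,\|v\|.$$

*Proof:* Take a schedule and a signal $Y$ with $|Y|\le|v|$. Let $\Pi$ be the projection onto the coordinates in $U'$. Run the same schedule in the new state:

$$X_0'=\Theta_0Y,\qquad X'_{k+1}=\Theta_{k+1}\Pi\hat GX'_k.$$

Then $\sum_k\|X'_k\|\le2r\|v\|$, and the sequence $(\hat w^TX_k')_k$ has norm at most $N'(v)$. By (5),

$$X'_{k+1}=\Theta_{k+1}(GX'_k+J_k),\qquad J_k:=GRX_k'-(I-\Pi)\hat GX'_k.$$

By linearity, $(w^TX'_k)_k-\mathcal O(Y)$ is the sum over $j$ of the delayed outputs of the schedules $\Theta_{j+1},\Theta_{j+2},\dots$ applied to $J_j$. Its norm is therefore at most $\sum_jN(|J_j|)$.

Both $RX'_j$ and $(I-\Pi)\hat GX'_j$ are supported on $T$. Lemma 1(ii) and (9) yield

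$$N(|J_j|)\le\tau\Big(\frac{\|R\|}r+g\Big)\|X'_j\|,\qquad \|(\hat w-w)^TX'_j\|=\|w^TRX'_j\|\le\frac{\tau\|R\|}{r}\|X_j'\|.$$

Summing over $j$ gives $\|\mathcal O(Y)\|\le N'(v)+\tau(2\|R\|/r+g)\,2r\|v\|$. Taking the supremum completes the proof. ∎

The second lemma shows that actual switches can amplify whatever the weak loads extract from $T$.

*Lemma 3:* Let $L>0$, and assume (9) with $\tau g\|y\|=8hL$. Suppose that a schedule and a signal $Y$ are given with $|Y|\le|y_T|$ and $\|\mathcal O(Y)\|\ge L/4$. Then one can find, in deterministic polynomial time, a set $F\subseteq T$ such that

$$|w^Tx(F)|+N(Gx(F))\ge200h^3L.$$

*Proof:* The objective is first linearized. Write $\mathcal O(Y)=(w^TX_0,\mathcal O_1(GX_0))$, where $\mathcal O_1$ is the output map of $\Theta_1,\Theta_2,\dots$. Choose a unit vector $f$ with $\langle\mathcal O_1(GX_0),f\rangle=\|\mathcal O_1(GX_0)\|$, and put $\nu=|\mathcal O_1^*f|$. By (8), $\sum_l\nu_l|v_l|\le N(v)$ for all $v$. Moreover,

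$$\|w^TX_0\|+\sum_l\nu_l\|(GX_0)_l\|\ge L/4.\tag{10}$$

Define the seminorm $\Psi(v)=|w^Tv|+\sum_l\nu_l|(Gv)_l|$. By Lemma 1(ii),

$$\Psi(v)\le|w^Tv|+N(Gv)\le2N(v)/r.\tag{11}$$

Next, a candidate set of ports is selected. Put $c_i=\delta_i/(1-\delta_iG_{ii})$. Applying (5) to the single flip $\{i\}$ shows that $\sigma/h\le|c_i|\le2h$. Let $\tilde y_i=c_iy_i$. Form the matrix $M$ whose rows are $w^T$ and the rows of $\operatorname{diag}(\nu)G$, keeping only the columns $i\in T$ and multiplying column $i$ by $\tilde y_i$. Since $|X_0|\le(rh/\sigma)|\tilde y_T|$, the inequality (10) gives $\operatorname{val}(M)\ge\sigma L/(4rh)$. Thus (6) produces $A\subseteq T$ with

$$\Psi(\tilde y_A)\ge\frac{\gamma\sigma L}{4rh}.\tag{12}$$

Now let $F$ contain each element of $A$ with probability $p$, the choices being 3-wise independent. Let $G^\circ$ be the off-diagonal part of $G$, so that $\|G^\circ\|\le2g$. The definition of $c_i$ gives $(I-\Delta G)\tilde y_F=\Delta y-\Delta G^\circ\tilde y_F$. Hence

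$$e:=x(F)-\tilde y_F=(I+R)\Delta G^\circ\tilde y_F.$$

The quantity $|(G^\circ\tilde y_F)_i|^2$ is a quadratic polynomial in the indicators of ports other than $i$. By 3-wise independence,

$$\mathbb E\|e\|^2\le4h^2p\,\mathbb E\|G^\circ\tilde y_F\|^2\le4h^2p\cdot4g^2\cdot4h^2p\,\|y\|^2.$$

Since $e$ is supported on $F$, the Cauchy–Schwarz inequality gives $|\mathbb Ee_i|^2\le p\,\mathbb E|e_i|^2$ for each $i$. Therefore

$$\|\mathbb Ee\|\le8p^{3/2}gh^2\|y\|.$$

The vector $\mathbb Ee$ is supported on $T$, so (9) and (11) imply that $\Psi(\mathbb Ee)\le128p^{3/2}h^3L/r$. By convexity, (12) and (7),

$$\mathbb E\,\Psi(x(F))\ge p\Psi(\tilde y_A)-\Psi(\mathbb Ee)\ge\frac{pL}{r}\Big(\frac{\gamma\sigma}{4h}-128h^3\sqrt p\Big)\ge\frac{\gamma\sigma pL}{8rh}=200h^3L.$$

Finally, the randomness is removed in the standard way [18]. Label the ports by distinct elements of the smallest field of characteristic two with at least $\max(n,1/p)$ elements. Put $i\in A$ in $F$ when a random polynomial of degree at most two maps its label into a fixed subset of density $p$. This sample space has polynomial size. Enumerating it gives a set with $\Psi(x(F))\ge200h^3L$, and (11) completes the proof. ∎

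The algorithm can now be described. Start from $z=\alpha$ with all ports free. Let $L_0$ be the value of $N(y)$ in this state, and define

$$\Lambda:=\max\{|t(\alpha)|,L_0\}.$$

If $L_0\le|t(\alpha)|$, return $\alpha$. Otherwise, repeat the following steps.

1. Compute $L=N(y)$ and the weights of Lemma 1(iii). Set
$$\tau=\frac{8hL}{g\|y\|},\qquad T=\{i\in U:\omega_i\le\tau\},\qquad U'=U\setminus T.$$
2. Compute a schedule and a signal with $|Y|\le|y_T|$ and $\|\mathcal O(Y)\|\ge N(y_T)-L/4$. If $\|\mathcal O(Y)\|<L/4$, move to the state $(z,U')$ and return to Step 1. Call this an *idle* iteration.
3. Otherwise, find $F$ by Lemma 3. If $|w^Tx(F)|\ge100h^3L$, stop and return the better of $z$ and $\hat z$. If not, move to the state $(\hat z,U')$ and return to Step 1. Call this an *active* iteration.

*Lemma 4:* The algorithm stops within $n$ iterations and returns a setting with

$$|t(z)|\ge\Lambda^{1+\theta}h^{-\theta},\qquad \theta:=\frac{\log4}{\log(2+1/g)}\le2.$$

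*Proof:* Since $\Lambda\le1$, the claim is clear if $\alpha$ is returned at once. Consider an iteration with $L>0$. The choice of $T$ guarantees (9), and

$$\|y_{U'}\|\le\frac{\|\Omega y\|}{\tau}\le\frac{2L}\tau=\frac{g}{4h}\|y\|.\tag{13}$$

In particular, $T$ is nonempty. Let $y'$ and $L'=N'(y')$ belong to the next state.

In an idle iteration, $N(y_T)\le L/2$, and so $N(y_{U'})\ge L/2$. Lemma 2 with $R=0$, together with (13), gives

$$L'\ge L/2-4rgL\ge L/4,\qquad \frac{L'}{\|y'\|}\ge\frac hg\cdot\frac{L}{\|y\|}.$$

In an active iteration, write $x=x(F)$, so that $N(Gx)\ge100h^3L$. Here $y'=(y+Gx)_{U'}$ and $\|Gx\|\le2gh\|y\|$. It follows that $\|y'\|\le h^2\|y\|$, and that $N((Gx)_T)\le16h^2L$ by (9). Thus

$$N(y')\ge N(Gx)-N((Gx)_T)-N(y_{U'})\ge83h^3L.$$

The error term in Lemma 2 is at most $10\tau g\|y'\|\le80h^3L$. Hence $L'\ge3h^3L$, and neither $L$ nor $L/\|y\|$ decreases.

Consequently, $L$ stays positive while $U$ shrinks, so the algorithm must stop in Step 3 within $n$ iterations. At that point $|t(\hat z)-t(z)|\ge100L$, and the returned setting has $|t|\ge L$.

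Let $j$ be the number of idle iterations. The ratio $L/\|y\|$ starts at no less than $L_0/h$, and never exceeds $1$ by Lemma 1(i). Thus $(h/g)^j\le h/L_0$. Since $h/g=2+1/g$, the final value of $L$ is at least $4^{-j}L_0\ge L_0(L_0/h)^\theta$. ∎

The number $\Lambda$ involves only weak perturbations of the setting $\alpha$. The next lemma relates it to the global bound (4) by analytic continuation.

*Lemma 5:* Let $\phi=2+4q$, or $\phi=1$ if $\alpha=0$. Then

$$\log(1/\Lambda)\le\ell_{\rm sdp}+4\phi\log(8/r)\,(q\,\ell_{\rm sdp}+q+1).$$

*Proof:* See the appendix. ∎

*Theorem 1:* Assume (3). There is a deterministic algorithm, running in polynomial time for fixed $\rho$ and $\sigma$, that finds a setting for Problem 1 with

$$\ell(z)\le\ell_{\rm sdp}+C_\sigma(1+q)\log(2+q)\,(q\,\ell_{\rm sdp}+q+1).\tag{14}$$

The constant $C_\sigma$ depends only on $\sigma$. In particular, it is an absolute constant for ideal switches.

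*Proof:* Take $g=\rho/(1-\rho)\le q$. Then $\theta=\log4/\log(1+1/\rho)\le\min(2,3q)$. Lemma 4 states that $\ell(z)\le(1+\theta)\log(1/\Lambda)+\theta\log h$. Combining this with Lemma 5 gives

$$\ell(z)\le\ell_{\rm sdp}+\big(3+12\phi\log(8/r)+2\log h\big)(q\,\ell_{\rm sdp}+q+1).\tag{15}$$

By (7), $r$ is at least an absolute constant times $\sigma^3h^{-12}$. Since $h\le1+2q$, the bound (14) follows.

It remains to check that polynomially many bits of precision suffice. If $d\ne0$, then $V\ge|d|$. If $d=0$, the assumption $V>0$ provides a shortest sequence of ports with

$$b_{i_k}S_{i_ki_{k-1}}\cdots S_{i_2i_1}a_{i_1}\ne0.$$

Set $z_i=\lambda$ on these ports and $z_i=0$ elsewhere. By minimality, this product is the coefficient of $\lambda^k$ in $t$, so Cauchy's estimate bounds its modulus by $V$. In either case, $\ell_{\rm sdp}$ is polynomially bounded in the input length.

By Lemma 5, the same is true of $\log(1/\Lambda)$, and $L\ge4^{-n}\Lambda$ in every iteration. The semidefinite programs can be solved to exponentially small error in polynomial time, as explained in the appendix. Such errors affect only the absolute constants above. They do not accumulate in the data, because $y,w,G$ are recomputed exactly from the current setting. ∎

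Theorem 1 is also a statement about hardware. For fixed $\rho$, open and short circuits match all decoupled passive loads up to a constant factor and an additive constant in decibels, however large the network is.

*Remark 2:* The theorem bounds the gap of the relaxation in [8] as well. That relaxation imposes $\langle X_i-\alpha_iY_i,X_i-\beta_iY_i\rangle=0$, where $Y=au+SX$. This means that $Y_i=Y_i'+Y_i''$ and $X_i=\alpha_iY_i'+\beta_iY_i''$ for some orthogonal $Y_i'$ and $Y_i''$. Hence $|X|\le|Y|$, and the resulting loss bound lies between $\ell_{\rm sdp}$ and the optimum of Problem 1.

### B. Decoupled passive circuit optimization

The dependence on $\rho$ improves when the loads can be tuned continuously.

*Problem 2:* Minimize $\ell(z)$ subject to $|z_i|\le1$ for $i=1,\dots,n$.

*Theorem 2:* Assume (3). There is a deterministic algorithm, running in polynomial time for fixed $\rho$, that finds lossless loads with

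$$\ell(z)\le\ell_{\rm sdp}+C\,(q\,\ell_{\rm sdp}+q+1),\tag{16}$$

where $C$ is an absolute constant.

*Proof:* Run the preceding algorithm with $\alpha_i=0$ and $\beta_i=1/2$. One may take $g=2\rho$, so that $h\le5$ and $r$ is bounded below by an absolute constant. Since $2+1/(2\rho)\ge\rho^{-1/2}$, it is again true that $\theta\le\min(2,3q)$. Therefore (15) holds with $\phi=1$, which gives (16).

With the other loads fixed, $t$ is a linear fractional function of $z_i$ with no pole in the closed unit disc. Its modulus is maximized at a point of the unit circle, which can be computed explicitly. Moving the loads to such points one at a time makes them lossless without increasing $\ell$. ∎

### C. Limits of efficient design

It is shown next that the form of (16) cannot be improved. The reduction relies on the following lemma.

*Lemma 6:* There is an absolute constant $\eta>0$ with the following property. Let a rational symmetric matrix $A$ be given, with $0\preceq A\preceq I$ and with order $m$ a perfect square. Put $u=m^{-1/2}(1,\dots,1)^T$. It is NP-hard to distinguish between these cases:

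- *Yes:* $u^TZAZu=1$ for some diagonal sign matrix $Z$.
- *No:* $|u^TZ'AZu|\le1-\eta$ for all complex diagonal contractions $Z,Z'$.

*Proof:* See the appendix. ∎

*Theorem 3:* Suppose that P ≠ NP. Consider Problem 2, or Problem 1 with ideal switches, and denote its optimum by $\ell_{\rm opt}$. There is an absolute constant $c>0$ such that the following hold for every fixed rational $\rho\in(0,1)$ and every constant $C'$.

i) No polynomial-time algorithm guarantees $\ell(z)\le\ell_{\rm opt}+c(q\,\ell_{\rm opt}+q+1)$ on all networks satisfying (3). Nor does any guarantee $\ell(z)\le(1+cq)\ell_{\rm opt}+C'$.

ii) No polynomial-time algorithm guarantees $\ell(z)\le(1+c\min(q,1))\ell_{\rm opt}+C'$ on all reciprocal networks satisfying (3).

*Proof of (i):* Arrange $2k$ layers of $m$ ports, where $k$ is a constant. Let the only nonzero blocks of $J$ be $J_{j+1,j}=B_j$, where $B_j=A$ for odd $j$ and $B_j=uu^T$ for even $j$. Set $S=\rho J$ and $d=0$. Let $a$ equal $u$ on the first layer and $b$ equal $u$ on the last layer, both being zero elsewhere.

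Every block row and block column of $\Sigma$ contains one nonzero block, which is a contraction. Hence (3) holds. If $Z_j$ is the load matrix of layer $j$, then

$$t=\rho^{2k-1}\prod_{j=1}^k u^TZ_{2j}AZ_{2j-1}u.\tag{17}$$

In the Yes case, $\ell_{\rm opt}=(2k-1)/q$, and this value is attained by switches. In the No case, all passive loads have $\ell\ge(2k-1)/q+k\eta$.

In the Yes case, the two guarantees allow excess losses of at most $c(2k+q)$ and $2ck+C'$, respectively. Both are less than $k\eta$ if $c\le\eta/4$ and $k>\max(q,2C'/\eta)$. Either algorithm would then distinguish the two cases.

*Proof of (ii):* Take $S=\epsilon(J+J^T)$, and halve $a$ and $b$. Here $\epsilon=\min(\rho/2,\epsilon_1)$, where $\epsilon_1\le1/4$ is a positive rational constant with $9\epsilon_1^2\le\eta/4$. These data extend to a symmetric scattering matrix on all $n+2$ ports, of norm at most $1/2+2\epsilon\le1$.

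Eliminating the layers from last to first replaces $Z_j$ by

$$\tilde Z_{2k}=Z_{2k},\qquad \tilde Z_j=(I-\epsilon^2Z_jB_j\tilde Z_{j+1}B_j)^{-1}Z_j.$$

By induction, $\|\tilde Z_j\|\le2$ and $\|\tilde Z_j-Z_j\|\le3\epsilon^2$. Moreover,

$$t=\tfrac14\epsilon^{2k-1}\prod_{j=1}^k u^T\tilde Z_{2j}A\tilde Z_{2j-1}u.$$

Each factor is within $9\epsilon^2\le\eta/4$ of the corresponding factor in (17). Thus, in the Yes case,

$$\ell_{\rm opt}\le\ell_1:=-\log\big(\tfrac14\epsilon^{2k-1}(1-\eta/4)^k\big)\le3k\log(1/\epsilon).$$

In the No case, all passive loads have $\ell\ge\ell_1+k\eta/2$. The product $\min(q,1)\log(1/\epsilon)$ is bounded by an absolute constant. For small $c$ and large $k$, the stated guarantee would again distinguish the cases. ∎

Theorems 2 and 3 together show that the best polynomial-time approximation ratio for Problem 2 is $1+\Theta(q)$, up to additive constants and unless P = NP. The same holds for ideal switches when $\rho$ is bounded away from $1$.

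*Remark 3:* The assumption $\rho<1$ cannot be dropped. The network in (17) remains well defined for $\rho=1$, since $J$ is nilpotent. It is then NP-hard to distinguish zero loss from a loss exceeding any given constant.

## IV. ILLUSTRATIVE EXAMPLE

This section shows, without any complexity assumption, that (16) has the right order as a bound on the gap of (4).

Let $\varphi_1,\dots,\varphi_6\in\mathbf C^2$ be the orthonormal eigenvectors of the three Pauli matrices. Let $\Phi$ be the $6\times2$ matrix with rows $\varphi_j^*$. Then $\Phi^*\Phi=3I$, so $P=\Phi\Phi^*/3$ is an orthogonal projection. Build the network in (17) with $m=6$ and with $P$ in place of $A$.

The rows of $\Phi/\sqrt6$ form a signal $X$ with $|X|=u$ and $PX=X$. Operator-valued loads can create this signal in each odd layer and realign its entries in the next layer. Hence $V=\rho^{2k-1}$.

For scalar loads, $|u^TZ'PZu|=1$ would require a nonzero vector $\Phi v$ whose entries have equal moduli. The expectations of all three Pauli matrices in $v$ would then vanish. This is impossible, because their squares sum to $\|v\|^4$. By compactness, every factor in (17) has modulus at most $1-\eta'$ for some absolute $\eta'>0$. For $k\ge q$, it follows that

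$$\ell_{\rm opt}-\ell_{\rm sdp}\ge k\eta'\ge\frac{\eta'}3\,(q\,\ell_{\rm sdp}+q+1).$$

The example also explains the use of decibels. The ratio of the relaxed power to the achievable power grows exponentially with $k$, even for arbitrarily small $\rho$.

## V. CONCLUSIONS

This paper studies received power maximization in lossy passive networks controlled by switches or decoupled loads. It is shown that convex optimization finds designs whose loss in decibels is within a constant factor of optimal, up to an additive constant, regardless of the number of ports. For continuous loads, the dependence on the network losses is optimal in order.

The results concern one source, one receiver and one frequency, with no separate constraint on the input admittance. The absolute constants are large and have not been optimized. Two gaps remain as $\rho\to1$. The upper and lower bounds for switches differ by a factor of order $q\log q$, and the lower bound that grows with $q$ is proved only for non-reciprocal networks.

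## APPENDIX

*Proof of Lemma 1:* For a fixed schedule and fixed vectors $u_i$ in the unit ball of $\mathcal H$, the map $v\mapsto\|\mathcal O((v_iu_i)_i)\|$ is a seminorm. The function $N$ is the supremum of these maps, and it is monotone by definition. The bound $\|X_k\|\le r2^{-k}\|v\|$ completes the proof of (i).

For (ii), take $Y=X$ and $\Theta_0=rI$. The first entry of the output is $rw^TX$. The supremum of the norm of the remaining entries over $\Theta_1,\Theta_2,\dots$ is $rN(|GX|)$.

For (iii), note that a sequence of signals arises in (8) exactly when $|X_0|\le r|v|$ and $|X_{k+1}|\le r|GX_k|$. Truncating the output after index $m$ lowers $N(v)^2$ by at most $4^{-m}\|v\|^2$. In terms of the Gram matrices $M_k\succeq0$ of the signals $X_k$, the truncated problem is to maximize $\sum_{k=0}^mw^TM_k\bar w$ subject to

$$(M_0)_{ii}\le r^2|v_i|^2,\qquad (M_{k+1})_{ii}\le r^2(GM_kG^*)_{ii}.$$

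Its dual is to minimize $r^2v^*D_0v$ over diagonal matrices $D_0,\dots,D_m\succeq0$ subject to

$$D_k\succeq\bar ww^T+r^2G^*D_{k+1}G,\qquad D_{m+1}=0.$$

The dual constraints do not involve $v$. They hold strictly when all $D_k$ equal a large multiple of $I$, so there is no duality gap.

Choose $m$ with $4^{-m}\|y\|^2\le N(y)^2$, and a dual solution whose value at $v=y$ is at most $2N(y)^2$. By weak duality, $\Omega^2=r^2D_0+4^{-m}I$ has the required properties.

For the computation, add an exponentially small $\epsilon>0$ to the right side of each primal inequality. This injects a signal of norm at most $\sqrt{n\epsilon}$ at each round trip, and so changes the value negligibly. The primal feasible set is bounded and now has an interior, while the dual sublevel sets become bounded. The relevant inner and outer radii have polynomial bit length, so the ellipsoid method applies. ∎

*Proof of Lemma 5:* The function $t$ is first bounded on a larger ball. Put

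$$\kappa=\frac{1+\rho}{2\rho},\qquad s=\log\kappa.$$

Since $\kappa\ge\rho^{-1/2}$, one has $s\ge1/(2q)$. Let $Z$ be a block diagonal operator with $\|Z\|\le\kappa$. For a unit vector $u\in\mathcal H$, let $Y=(I-SZ)^{-1}au$.

Given a unit signal $f$, put $W=(I-Z^*S^*)^{-1}f$ and $\mu=\|S^*W\|$. Then $\mu\le\rho/(1-\rho\kappa)=1/(\kappa-1)$ and $\|W\|\le1+\kappa\mu$. Passivity gives $aa^*+SS^*\preceq I$, and therefore

$$|\langle Y,f\rangle|^2\le\|a^*W\|^2\le(1+\kappa\mu)^2-\mu^2\le\frac{4\kappa}{\kappa-1}.$$

A second use of passivity yields

$$\|t(Z)u\|^2\le1+(\kappa^2-1)\|Y\|^2\le(2\kappa+1)^2.$$

Hence

$$\|t(Z)\|\le3\kappa\quad\text{whenever }\|Z\|\le\kappa.\tag{18}$$

Next, let $Z=\operatorname{diag}(\alpha)+\Theta$, where $\Theta$ is block diagonal and $\|\Theta\|\le r/2$. With $y,w,G$ taken in the initial state,

$$t(Z)u=t(\alpha)u+\sum_{k\ge0}w^T\Theta(G\Theta)^kyu.$$

The $k$-th term is $2^{-k-1}$ times an entry of the output of the constant schedule $2\Theta$. Thus

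$$\|t(Z)\|\le|t(\alpha)|+L_0\le2\Lambda.\tag{19}$$

It remains to interpolate between (18) and (19). Let the contractions $Z_i$ attain $V$. The map

$$\psi_i(\zeta)=\frac{\kappa\zeta+\alpha_i}{1+\bar\alpha_i\zeta/\kappa}$$

takes the unit disc onto the disc of radius $\kappa$. It satisfies $|\psi_i(\zeta)-\alpha_i|\le2\kappa|\zeta|$ for $|\zeta|\le1/2$. On the closed unit disc,

$$|\psi_i^{-1}|\le\frac{\kappa(1+|\alpha_i|)}{\kappa^2+|\alpha_i|}\le\lambda_0,$$

where $\lambda_0=1/\cosh s$ in general, and one may take $\lambda_0=e^{-s}$ if $\alpha=0$. Define

$$Z_i(\lambda)=\psi_i\big(\lambda\,\psi_i^{-1}(Z_i)/\lambda_0\big),\qquad|\lambda|\le1.$$

Von Neumann's inequality states that an analytic function of a contraction has norm at most the supremum of the function on the unit disc. It gives $\|Z_i(\lambda)\|\le\kappa$ for $|\lambda|\le1$, and $\|Z_i(\lambda)-\alpha_iI\|\le r/2$ for $|\lambda|\le\lambda_1:=r/(4\kappa)$. Moreover, $Z_i(\lambda_0)=Z_i$ and $\lambda_1<\lambda_0<1$.

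Apply Hadamard's three-circles theorem to $t(Z(\lambda))$ at the radii $\lambda_1,\lambda_0,1$. By (18) and (19),

$$\log\frac1{2\Lambda}\le\ell_{\rm sdp}+\frac{\log(\lambda_0/\lambda_1)}{\log(1/\lambda_0)}\,(\ell_{\rm sdp}+\log3+s).$$

Here $\lambda_0/\lambda_1\le8/r$. Also, $\log(1/\lambda_0)\ge s/\phi$. This is immediate if $\alpha=0$. In general it follows from $\log\cosh s\ge s^2/(2+2s)$, which is obtained by integrating $\tanh x\ge x/(1+x)$. Since $1/s\le2q$, the last term of the display is at most $3\phi\log(8/r)(q\,\ell_{\rm sdp}+q+1)$. Absorbing $\log2$ completes the proof. ∎

*Proof of Lemma 6:* The following consequence of the PCP theorem is used (see [19]). For some rational $\epsilon_0>0$, given a list of triples of elements, it is NP-hard to distinguish between two cases. In the first, some 2-coloring of the elements leaves no triple monochromatic. In the second, every 2-coloring leaves at least a fraction $\epsilon_0$ of the triples monochromatic.

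Repeat the list so that its length is a perfect square, and add a fresh fourth element to every triple. Index $m$ coordinates by the incidences between elements and quadruples. Let $P_1$ be the orthogonal projection onto the vectors that are constant on the incidences of each element. Let $P_2$ be the orthogonal projection onto the vectors that sum to zero on each quadruple. Put

$$A=(P_1+P_2)/2,\qquad \eta=\epsilon_0^4/300.$$

A coloring by signs with no monochromatic triple extends to the fresh elements so that each quadruple sums to zero. The resulting sign vector is fixed by $A$, which gives the Yes case.

Now suppose that the No condition fails. By the Cauchy–Schwarz inequality for $A\succeq0$ and by convexity, some vector $x$ with unimodular entries satisfies $x^*Ax>(1-\eta)m$. Then $\|x-P_jx\|^2\le2\eta m$ for $j=1,2$.

Let $\xi$ be the vector of phases of $P_1x$, with the value $1$ at its zero entries. This assigns one phase to each element, and $\|\xi-x\|\le2\|x-P_1x\|$. Therefore $\|\xi-P_2\xi\|^2\le18\eta m$. If $s_j$ is the sum of $\xi$ over quadruple $j$, the average of $|s_j|^2$ is at most $288\eta$.

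Color the elements according to the side of a uniformly random line through the origin on which their phases lie. Let $\pi_j$ be the probability that triple $j$ is monochromatic. If $\pi_j>0$, its three phases span an arc of length $\varphi<\pi$, and $\pi_j=1-\varphi/\pi$. In that case,

$$(1+|s_j|)^2\ge|\xi_1+\xi_2+\xi_3|^2\ge1+8\cos^2(\varphi/2)\ge1+8\pi_j^2,$$

where $\xi_1,\xi_2,\xi_3$ are the phases of the triple. Since $|s_j|\le4$, this gives $\pi_j\le|s_j|^{1/2}$. The expected fraction of monochromatic triples is thus at most $(288\eta)^{1/4}<\epsilon_0$. Hence the second coloring case implies the No condition. ∎
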